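\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\Flin}{\mathcal F_{\rm lin}}
\newcommand{\freg}{f^{\rm reg}}
\newcommand{\hf}{\hat f}
\newcommand{\bR}{\bar R}
\newcommand{\tY}{\tilde Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\logeps}{\log(\eps^{-1})}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf Risk bounds with optimal constants in linear regression\\ through convex truncation}\\[8pt]
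{\small\it Claude. Autonomous unpublished manuscript}
\end{center}

{\small
\noindent{\sc Abstract:}
We study least squares prediction over a convex set of linear combinations of $d$ functions. The set has diameter at most $H$ in supremum norm, and the residual of its best element has conditional second moment at most $\sigma^2$. The input distribution is arbitrary and the model may be misspecified. Audibert and Catoni obtained in this setting an excess risk of $(2\sigma+H)^2[16.6\,d+12.5\log(2/\eps)]/n$ with probability $1-\eps$, using a randomized estimator with no known efficient implementation.

We give a deterministic estimator that runs in polynomial time and satisfies a smaller bound under the same assumptions. It shrinks the outputs by solving a convex program and then applies least squares. Its excess risk is at most $(\sigma+2H)^2[6d+3\log(1/\eps)]/n$ at every confidence level. Other tunings bring the coefficient of $\sigma^2\log(1/\eps)/n$ arbitrarily close to $2$, or that of $\sigma^2d/n$ arbitrarily close to $1$. Both values are optimal, even for Gaussian noise. With a conditional moment of any order above two and $H/\sigma$ small, one tuning reaches the chi-square quantile to first order in all regimes. A variant reaches the rate without knowing $\sigma$.\\[6pt]
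{\sc Mathematics Subject Classification:} 62J05, 62G35.\\[6pt]
{\sc Keywords:} Linear regression, Heavy tails, PAC-Bayesian theorems, Convex optimization, Sharp constants
}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

\subsection*{The statistical task}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal X\times\R$ with unknown law. The risk of a function $f$ is $R(f)=\E\{[Y-f(X)]^2\}$. Given functions $\varphi_1,\dots,\varphi_d$ and a compact convex set $\Theta\subset\R^d$, put
\[
\cF=\Big\{\sum_{j=1}^d\theta_j\varphi_j:\theta\in\Theta\Big\},\qquad
f^*\in\arg\min_{\cF}R,\qquad \bR(f)=R(f)-R(f^*).
\]
The variables $Y$ and $\varphi_j(X)$ are square integrable. Our two standing assumptions, for some $H>0$ and $\sigma>0$, are
\begin{gather}
\sup_{f_1,f_2\in\cF,\ x\in\mathcal X}|f_1(x)-f_2(x)|\le H,\label{eq:H}\\
\E\big\{[Y-f^*(X)]^2\,\big|\,X\big\}\le\sigma^2\quad\text{almost surely.}\label{eq:sigma}
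\end{gather}
The regression function $\freg(x)=\E(Y|X=x)$ need not be linear, and the Gram matrix is unknown and arbitrary. We look for $\hf\in\cF$, computable in polynomial time, whose excess risk $\bR(\hf)$ is as small as possible with probability $1-\eps$.

\medskip\noindent{\bf Notation.} The span of the $\varphi_j$ is $\Flin$. For a function $a$ we write $\|a\|^2=\E[a(X)^2]$ and $|a|_n^2=\sum_i a(X_i)^2$, and we often drop the argument $X$ inside expectations. The Euclidean norm is $|\cdot|$, the Kullback--Leibler divergence is $\cK$, and $\eps$ always lies in $(0,1)$.

\subsection*{Why the rate does not settle this task}

The order $(\sigma+H)^2[d+\logeps]/n$ has been known to be achievable since the work of Audibert and Catoni \cite{AC}. Two questions remain.

The first is computational. Their estimator is drawn from a density whose evaluation at one point already requires a $d$-dimensional integral of a function that need not be log-concave. The efficient methods developed since then restrict the input distribution or the tails of the output.

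The second concerns the price of heavy tails. When $H/\sigma$ is small, their bound is about $\sigma^2[66\,d+50\logeps]/n$. The benchmark for Gaussian noise is $\sigma^2/n$ times a chi-square quantile, which behaves like $d$ or like $2\logeps$, whichever dominates. One would like to know whether heavy tails, misspecification and an unknown design really cause this gap.

\subsection*{Contributions and plan}

Section~\ref{sec:survey} reviews earlier bounds. Section~\ref{sec:main} defines the estimator and states our results. Theorem~\ref{th:main} improves the main bound of \cite{AC} for all values of $n,d,\eps,\sigma,H$, by a polynomial time method, and reaches the optimal coefficient of $\sigma^2\logeps$. Theorem~\ref{th:dim} reaches the optimal coefficient of $\sigma^2d$. Theorem~\ref{th:chi} gives the full chi-square profile under one more moment assumption, and Theorem~\ref{th:free} deals with unknown $\sigma$. Section~\ref{sec:gen} isolates the two general inequalities behind these results. Proofs are in Section~\ref{sec:proofs} and lower bounds in Appendix~\ref{sec:lb}.

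The common idea is that the loss can stay quadratic. It is enough to shrink the outputs until their weighted second moment is acceptable in every direction of $\Flin$, and this is a convex problem.

\section{A survey of known results}\label{sec:survey}

\subsection{PAC-Bayesian truncation}

The result that we improve is the following.

\begin{thm}[{\cite[Theorem 4.1]{AC}}]\label{th:AC}
Under \eqref{eq:H} and \eqref{eq:sigma}, there is a randomized estimator $\hf\in\cF$, depending on $\sigma$ and $H$, such that for each $\eps$, with probability at least $1-\eps$,
\[
\bR(\hf)\le(2\sigma+H)^2\,\frac{16.6\,d+12.5\log(2\eps^{-1})}{n}.
\]
If $f^*$ also minimizes the risk over $\Flin$, then $16.6$ can be replaced by $8.3$.
\end{thm}

\subsection{Tournaments and improper estimators}

Tournaments and related min-max procedures \cite{LM,EME,Men} give sub-Gaussian rates for unbounded classes under moment or small-ball conditions on the inputs. For arbitrary inputs and $\E(Y^2|X)\le m^2$, Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} compete with the whole of $\Flin$ at rate $m^2[d\log(n/d)+\logeps]/n$, using a nonlinear predictor. That unconstrained problem is different from ours. None of these procedures comes with a polynomial time implementation.

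\subsection{Polynomial time estimators}

The semidefinite and spectral regression algorithms of \cite{CHKRT,Dep} require an $L^4$--$L^2$ equivalence on $\Flin$, or more. The sequential method of \cite{HZC} avoids this condition but assumes bounded outputs. The recent comparison in \cite[Table~1]{TLSJ} lists no efficient method for arbitrary inputs and heavy-tailed outputs.

In mean estimation, it is a known principle to reweight the observations until their covariance has a small operator norm; see \cite{CDG,DKP}. Our estimator follows this principle, with a criterion that resembles the dual form of empirical likelihood \cite{Owen}.

\subsection{Sharp constants}

Gaussian constants under a variance assumption were obtained for the mean of a real variable by Catoni \cite{Cat12} and by Lee and Valiant \cite{LV1}. For a mean in $\R^d$, the constant of the dimension term is known when $d\gg\log^2(\eps^{-1})$ \cite{LV2}. Catoni and Giulini \cite{CG} estimate all one-dimensional projections with Gaussian accuracy. Turning these estimates into a vector costs a factor $2d/(d+1)$ in squared error. Gupta, Hopkins and Price \cite{GHP} reduce this factor slightly when $\logeps\gg d$.

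\subsection{What the survey leaves open}

To our knowledge, Theorem~\ref{th:AC} is still the reference bound under \eqref{eq:H} and \eqref{eq:sigma} alone. We have found in the literature neither a polynomial time estimator with its rate nor an estimator with the Gaussian constants in its setting.

\section{A tight risk bound for a convex truncation algorithm}\label{sec:main}

\subsection{The estimator and its guarantee}\label{sec:def}

Fix a function $f_0$ such that $|f-f_0|\le H/2$ for all $f\in\cF$. One may take $f_0(x)=\frac12[\max_{\cF}f(x)+\min_{\cF}f(x)]$, which is zero when $\Theta=-\Theta$. Put
\[
m=\sigma+H/2,\qquad\text{so that}\qquad \E\big\{[Y-f_0(X)]^2\,\big|\,X\big\}\le m^2 .
\]
Let $r\le d$ be the rank of the design matrix $(\varphi_j(X_i))_{i,j}$. Let $u_1,\dots,u_n\in\R^r$ be the rows of a matrix whose columns are an orthonormal basis of its image. Then $\sum_iu_iu_i^T=I$, and the leverages $h_i=|u_i|^2$ sum to $r$. With $\zeta$ an exponential variable of mean one, define for $s\ge0$
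\[
\Phi(s)=\E_\zeta\log(1+s\zeta),\qquad \omega(s)=\E_\zeta\frac1{1+s\zeta}.
\]
The estimator has two parameters, $\Lambda>0$ and $L\in(0,+\infty]$, and is computed as follows.
\begin{enumerate}
\item Let $\xi_i$ be $[Y_i-f_0(X_i)]/m$ clipped to $[-\sqrt{L/h_i},\sqrt{L/h_i}]$. There is no clipping if $L=+\infty$ or $h_i=0$.
\item Let $\hat M$ maximize, over positive semidefinite $r\times r$ matrices, the concave function
\begin{equation}\label{eq:J}
J(M)=\sum_{i=1}^n\Phi\big(\xi_i^2\,u_i^TMu_i\big)-\Lambda\Tr M .
\end{equation}
Put $\hat J=J(\hat M)$, $s_i=\xi_i^2u_i^T\hat Mu_i$ and $w_i=\omega(s_i)\in(0,1]$.
\item With $\tY_i=f_0(X_i)+m\,w_i\xi_i$, return $\hf\in\arg\min_{f\in\cF}\sum_i[\tY_i-f(X_i)]^2$.
\end{enumerate}
A maximizer exists because $\Phi(s)\le\log(1+s)$. The weights are unique because $\Phi$ is strictly concave.

\begin{thm}\label{th:main}
Assume \eqref{eq:H} and \eqref{eq:sigma}. Let $S=\sigma+\frac{11}6H$ and $\eta>0$. Take $\Lambda=(1+\eta)S/m$ and $L=+\infty$, and put $V=S^2+\eta mS/3$. For any $0<\tau\le1/4$,
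\begin{equation}\label{eq:mgf}
\E\exp\Big\{\frac{(1-\tau^2)\,n}{2V}\,\bR(\hf)\Big\}\le\Big(\frac{1+\eta}{\eta\tau}\Big)^d .
\end{equation}
Consequently, if $\eta\le1$, then for each $\eps$, with probability at least $1-\eps$,
\begin{equation}\label{eq:sharpdev}
\bR(\hf)\le(2+\eta)(\sigma+2H)^2\,\frac{\frac32d\log(4/\eta)+\logeps}{n}.
\end{equation}
For $\eta=1$ and each $\eps$, with probability at least $1-\eps$,
\begin{equation}\label{eq:simple}
\bR(\hf)\le\min\bigg\{(\sigma+2H)^2\,\frac{6d+3\logeps}{n},\ \ (2\sigma+H)^2\,\frac{16.3\,d+7.9\logeps}{n}\bigg\}.
\end{equation}
\end{thm}
\begin{proof} See Section~\ref{sec:pmain}. \end{proof}

The second term of the minimum is always below the general bound of Theorem~\ref{th:AC}. The first is more than eleven times smaller than that bound as $H/\sigma\to0$. Inequality \eqref{eq:mgf} also improves the special case with constant $8.3$ when $H\le2\sigma$, though not for all $H$. As in \cite{AC}, the estimator does not depend on $\eps$ and there is no condition on $n$.

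\subsection{The value of the constants}

Let $\chi^2_d(\eps)$ be the number that a chi-square variable with $d$ degrees of freedom exceeds with probability $\eps$. By Proposition~\ref{pr:lb}, any bound of the form $c/n$ valid under \eqref{eq:H} and \eqref{eq:sigma} must have $c\ge\sigma^2\chi^2_d(\eps)$, however small $H$ is. Since $\chi_d^2(\eps)\sim2\logeps$ as $\eps\to0$, the factor $2$ in \eqref{eq:sharpdev} is optimal. Since $\chi^2_d(\eps)\sim d$ as $d\to\infty$, the factor $1$ in the next theorem is optimal too.

\begin{thm}\label{th:dim}
For every $\gamma>0$ there are $\Lambda$, $L$ and $C$, depending only on $\gamma$, with the following property. Under \eqref{eq:H} and \eqref{eq:sigma}, for each $\eps$, with probability at least $1-\eps$,
\[
\bR(\hf)\le(1+\gamma)\frac{\sigma^2d}{n}+C\,\frac{H^2d+(\sigma+H)^2\log(3\eps^{-1})}{n}.
\]
\end{thm}
\begin{proof} See Section~\ref{sec:pdim}. \end{proof}

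To describe the intermediate regime, consider the Chernoff bound on $\chi_d^2(\eps)$,
\[
t_d(\eps)=\min_{0<\tau<1}\frac{2\,[\,d\log(\tau^{-1})+\logeps\,]}{1-\tau^2}.
\]
It satisfies $d\le t_d(\eps)\le d+2\sqrt{d\logeps}+2\logeps$; see \cite{LaMa}. Moreover $t_d(\eps)/\chi^2_d(\eps)\to1$ whenever $d+\logeps\to\infty$ with $\eps\le1/2$ (Appendix~\ref{sec:lb}).

\begin{thm}\label{th:chi}
Let $\gamma>0$, $q>2$ and $c_q\ge1$. There are $\Lambda$ and $L$ depending only on $\gamma$, and $c>0$ depending only on $(\gamma,q,c_q)$, with the following property. Assume \eqref{eq:H}, \eqref{eq:sigma}, $H\le c\sigma$ and $\E\{|Y-f^*(X)|^q\,|\,X\}\le(c_q\sigma)^q$. Then for each $\eps$, with probability at least $1-\eps$,
\[
\bR(\hf)\le(1+\gamma)\,\frac{\sigma^2\,t_d(\eps)}{n}.
\]
\end{thm}
\begin{proof} See Section~\ref{sec:pchi}. \end{proof}

\begin{rmk}
Without an assumption on the inputs, a term in $H^2/n$ is unavoidable (Appendix~\ref{sec:lb}). With a mild one, $H$ can be made small. Suppose that $\|a\|_\infty^2\le B_\infty\|a\|^2$ on $\Flin$, for a known $B_\infty$. Apply \eqref{eq:simple} to $n_0$ observations. With probability $1-\eps$, the output is within supremum distance $(\sigma+2H)\{B_\infty[6d+3\logeps]/n_0\}^{1/2}$ of $f^*$. Intersect $\cF$ with the ball of this radius and use the remaining observations. For fixed $H/\sigma$ and $B_\infty[d+\logeps]=o(n)$, some $n_0=o(n)$ makes the new diameter $o(\sigma)$. The total failure probability is $2\eps$.
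\end{rmk}

\begin{rmk}
We do not determine the best coefficients of the terms involving $H$. Nor do we determine the exact constant when $\logeps$ is comparable to $d$ and only a second moment is assumed. The auxiliary constants in Theorems~\ref{th:dim} and~\ref{th:chi} have not been optimized.
\end{rmk}

\subsection{A variant for unknown variance}

When $\eps$ is given, $\sigma$ is not needed. Put $k=2[d+\log(2\eps^{-1})]$, and let $w'$ minimize the largest eigenvalue of
\[
\sum_{i=1}^n{w_i'}^2\,[Y_i-f_0(X_i)]^2\,u_iu_i^T
\qquad\text{subject to}\qquad w'\in[0,1]^n,\quad\sum_{i=1}^n(1-w_i')^2\le k .
\]
This is a semidefinite program. Let $\hf'$ be the least squares estimator on $\cF$ for the outputs $f_0(X_i)+w_i'[Y_i-f_0(X_i)]$.

\begin{thm}\label{th:free}
Under \eqref{eq:H} and \eqref{eq:sigma}, with probability at least $1-\eps$,
\[
\bR(\hf')\le61\,(\sigma+2H)^2\,\frac{d+\log(2\eps^{-1})}{n}.
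\]
\end{thm}
\begin{proof} See Section~\ref{sec:pfree}. \end{proof}

\subsection{Computing the estimator}

Assume that $\Theta$ is given by a separation oracle, with an inner and an outer ball. Over such a body, the ellipsoid method minimizes an efficiently computable convex function to accuracy $\iota$ in time polynomial in the input size and in $\log(1/\iota)$ \cite{GLS}. This covers the values $f_0(X_i)$ and Step~3. It also covers Step~2, because \eqref{eq:kkt} below gives $\Tr\hat M\le n/\Lambda$, and $\Phi(s)=s\,\omega(s)=e^{1/s}E_1(1/s)$, where $E_1$ is the exponential integral.

Finite accuracy suffices. We have $-\Phi''(s)\ge e^{-1}(1+s)^{-2}$. So an $\iota$-maximizer of $J$ on $\{\Tr M\le n/\Lambda\}$ gives each $s_i$ within $\sqrt{2e\iota}\,(1+n\max_j\xi_j^2/\Lambda)$. The function $\omega$ is $1$-Lipschitz. The fitted vector $(\hf(X_i))_i$ is a Euclidean projection of $\tY$, hence a $1$-Lipschitz function of it, and the least squares criterion is strongly convex in this vector. It can therefore be computed to any number of digits in polynomial time.

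Finally, our proofs use $\hf\in\cF$ only through the optimality condition
\begin{equation}\label{eq:opt}
\sum_{i=1}^n\big[\tY_i-\hf(X_i)\big]\big[\hf(X_i)-f^*(X_i)\big]\ge0 .
\end{equation}
If the left side is only at least $-\iota$, the risk bounds increase by at most $4\iota/n$.

\section{A generic localized bound for least squares on modified outputs}\label{sec:gen}

\subsection{Normalization and setting}

From now on we subtract $f_0$ from the output and from the elements of $\cF$, and divide by $m$. Thus
\[
m=1,\qquad H\le2,\qquad \E(Y^2|X)\le1,\qquad |\freg|\le1,\qquad |f|\le H/2\quad(f\in\cF).
\]
The convex set $\cA=\cF-f^*$ is still contained in $\Flin$, and it contains $0$. For $a\in\cA$,
\begin{equation}\label{eq:excess}
\bR(f^*+a)=\|a\|^2+2\,\E[(f^*-\freg)a],\qquad \E[(f^*-\freg)a]\ge0,
\end{equation}
where the inequality is the optimality condition of $f^*$. For $b\in\Flin$ put
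\[
p_b=1+\freg\,b+b^2/3>0 .
\]
We consider any random variables $\tY_1,\dots,\tY_n$ that satisfy the following condition, where $\kappa,\Lambda,B\ge0$.

\medskip\noindent{\bf Condition G$(\kappa,\Lambda,B)$.} For each $b\in\Flin$ with $\|b\|_\infty\le B$,
\[
\E\Big\{\exp\Big[\sum_i\tY_i\,b(X_i)\Big]\,\Big|\,X_1,\dots,X_n\Big\}
\le\exp\Big(\kappa+\frac\Lambda6|b|_n^2\Big)\prod_ip_b(X_i).
\]

\subsection{The localized bound}

\begin{thm}\label{th:gen}
Assume Condition {\rm G}$(\kappa,\Lambda,B)$. Let $0<\tau<1$ and $D=\frac{(1+2\tau)H}{2(1-\tau)}$. Let $V$ satisfy
\begin{equation}\label{eq:adm}
BV\ge(1+\tau)H,\qquad V\ge\frac{2+\Lambda}3+2D\Big(1+\frac B3\Big)+D^2e^{B(1+D)} .
\end{equation}
Then the least squares estimator on $\cF$ for the outputs $\tY_i$ satisfies
\[
\E\exp\Big\{\frac{(1-\tau^2)\,n}{2V}\bR(\hf)\Big\}\le e^{\kappa}\,\tau^{-d}.
\]
\end{thm}
\begin{proof} See Section~\ref{sec:pgen}. \end{proof}

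The factor $\tau^{-d}$ is exactly the Laplace transform at $(1-\tau^2)/2$ of a chi-square variable with $d$ degrees of freedom. So the shape of $\Theta$ costs nothing.

\subsection{Application to the reweighted outputs}

Condition G will come from the next lemma, applied conditionally on the inputs. For $b\in\Flin$ there is $v\in\R^r$ with $b(X_i)=\langle v,u_i\rangle$ for all $i$, and then $|b|_n=|v|$.

\begin{lemma}\label{le:w}
Let $u_i\in\R^r$ be fixed, with $r\le d$ and $\sum_iu_iu_i^T=I$. Let $\xi_i$ be independent, with $\E\xi_i^2\le1$. Define $\hat J$ and $w_i$ from \eqref{eq:J}. Then
\begin{equation}\label{eq:wprop}
\sum_i(1-w_i)^2\le2\hat J,\qquad\sum_iw_i^2\xi_i^2u_iu_i^T\preceq\Lambda I .
\end{equation}
Let $v\in\R^r$, $b_i=\langle v,u_i\rangle$, $p_i=1+b_i\E\xi_i+b_i^2/3$ and $0<p\le\min_ip_i$. Then
\[
\E\exp\Big(\hat J+\sum_iw_i\xi_ib_i\Big)\le\exp\Big(\kappa+\frac\Lambda6|v|^2\Big)\prod_ip_i
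\]
in each of the following cases.
\begin{itemize}
\item[(i)] $p\Lambda>1$ and $\kappa=-d\log[1-1/(p\Lambda)]$.
\item[(ii)] $\xi_i^2|u_i|^2\le L$ for all $i$, and $\kappa=8\mu^2Ld/p$, where $\mu>0$ is such that $8\mu L\le1$ and $\Lambda\ge(1+8\mu L)(p^{-1}+\mu^{-1})$.
\end{itemize}
\end{lemma}
\begin{proof} See Section~\ref{sec:pw}. \end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Main ideas}

As in \cite{AC}, the basic tool is the inequality
\begin{equation}\label{eq:dv}
\log\int e^{h}\,d\pi\ge\int h\,d\rho-\cK(\rho,\pi),
\end{equation}
where the prior $\pi$ is fixed and the posterior $\rho$ may depend on the data. Here these distributions appear only in the analysis.

\paragraph{Sharing the variance between the population and the sample.}
The usual truncation rests on the polynomial $1+t+t^2/2$. We use instead Delyon's inequality \cite{Del}
\begin{equation}\label{eq:del}
\log(1+t+t^2/3)\ge t-t^2/6,\qquad t\in\R .
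\end{equation}
It holds because the difference of the two sides vanishes at $0$ and has derivative $t^3/[9(1+t+t^2/3)]$. The term $t^2/3$ is controlled by the moment assumption. The term $t^2/6$ is empirical, and is controlled by the optimality of $\hat M$. The two coefficients add up to the Gaussian value $1/2$.

\paragraph{Paying $d$ for a matrix.}
The matrix $\hat M$ has about $d^2/2$ entries. We view it as the covariance of a posterior on a single complex Gaussian vector, so that choosing it from the data costs only a multiple of $d$. The squared modulus of a complex Gaussian variable is exponential, which explains $\Phi$ and $\omega$.

\paragraph{Localizing inside the model.}
As in \cite{Cat07,AC}, the prior on functions is concentrated near $f^*$. The posteriors are contractions of a distribution on $\cF$ towards a point, a device familiar from universal portfolios \cite{BK}. All test functions are then bounded by $H$, which is why no condition on the inputs is needed. We recenter these distributions so that their variance cancels exactly against part of the divergence.

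\subsection{Proof of Lemma~\ref{le:w}}\label{sec:pw}

Put $z_i=\xi_iu_i$, $t_i=\xi_ib_i$ and $\psi_i=1+t_i+t_i^2/3\ge1/4$. Note that $\E\psi_i\le p_i$.

\paragraph{Deterministic properties.}
Integration by parts and Jensen's inequality give
\begin{equation}\label{eq:phi}
\Phi'(s)=\E_\zeta\frac{\zeta}{1+s\zeta}=\E_\zeta\frac1{(1+s\zeta)^2}\ge\omega(s)^2\ge\frac{\omega(s)}{1+s}.
\end{equation}
Also $s\Phi'(s)=1-\omega(s)$. Differentiating $J$ at $\hat M$ along rank one positive directions and along $\pm\hat M$, we get
\begin{equation}\label{eq:kkt}
\sum_i\Phi'(s_i)z_iz_i^T\preceq\Lambda I,\qquad\Lambda\Tr\hat M=\sum_is_i\Phi'(s_i)=\sum_i(1-w_i).
\end{equation}
With \eqref{eq:phi}, this proves the second part of \eqref{eq:wprop}. For the first part, let $y_i=(1+s_i\zeta)^{-1}\in(0,1]$. By \eqref{eq:kkt},
\[
\hat J=\sum_i\E_\zeta(-\log y_i-1+y_i)\ge\frac12\sum_i\E_\zeta(1-y_i)^2\ge\frac12\sum_i(1-w_i)^2 .
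\]
Since $y_i\le1$, we have $\psi_i+s_i\zeta\ge y_i^{-1}(1+y_it_i+y_i^2t_i^2/3)$. Hence, by \eqref{eq:del} and \eqref{eq:phi},
\[
\E_\zeta\log(\psi_i+s_i\zeta)\ge\Phi(s_i)+w_it_i-\Phi'(s_i)t_i^2/6 .
\]
Summing and using \eqref{eq:kkt} gives
\begin{equation}\label{eq:key}
\sum_i\E_\zeta\log(\psi_i+s_i\zeta)-\Lambda\Tr\hat M\ \ge\ \hat J+\sum_iw_it_i-\frac\Lambda6|v|^2 .
\end{equation}
It remains to show that the exponential of the left side has expectation at most $e^\kappa\prod_ip_i$.

For a real positive definite matrix $C$, let $\cN_C$ be the law on $\mathbb C^r$ with density proportional to $\exp(-\Gamma^*C^{-1}\Gamma)$. Under $\cN_C$, for real $z$, the variable $|\Gamma^Tz|^2$ is distributed as $(z^TCz)\zeta$. For $M\succeq0$ and $\mu>0$,
\begin{equation}\label{eq:klc}
\cK(\cN_{M+\mu I},\cN_{\mu I})=\Tr(M/\mu)-\log\det(I+M/\mu)\le\Tr M/\mu .
\end{equation}

\paragraph{Case (i).}
Let $\cE=\int\prod_i(\psi_i+|\Gamma^Tz_i|^2)\,\cN_{I/\Lambda}(d\Gamma)$. By independence,
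\[
\E\cE\le\int\prod_i\big(p_i+|\Gamma^Tu_i|^2\big)\,\cN_{I/\Lambda}(d\Gamma)
\le\prod_ip_i\int e^{|\Gamma|^2/p}\,\cN_{I/\Lambda}(d\Gamma)
=\Big(1-\frac1{p\Lambda}\Big)^{-r}\prod_ip_i .
\]
Apply \eqref{eq:dv} with $\rho=\cN_{\hat M+I/\Lambda}$. Since $z_i^T(\hat M+I/\Lambda)z_i\ge s_i$, inequality \eqref{eq:klc} shows that $\log\cE$ is at least the left side of \eqref{eq:key}.

\paragraph{Case (ii).}
We now remove most of the prior mean of $|\Gamma^Tz_i|^2$. Put
\[
\alpha=8\mu L\le1,\qquad\delta_i=\mu|z_i|^2\le\alpha/8,\qquad A_i=\psi_i-(1-\alpha)\delta_i\ge1/8,
\]
and $\Sigma=\sum_i(\E\xi_i^2)u_iu_i^T/p_i\preceq I/p$. Define
\[
\cE=\int\prod_i\big(A_i+|\Gamma^Tz_i|^2\big)\exp\big[-\Gamma^*\Sigma\Gamma+(1-\alpha)\mu\Tr\Sigma\big]\,\cN_{\mu I}(d\Gamma).
\]
For each $\Gamma$,
\[
\E\big(A_i+|\Gamma^Tz_i|^2\big)\le p_i\exp\Big\{\frac{\E\xi_i^2}{p_i}\big[|\Gamma^Tu_i|^2-(1-\alpha)\mu|u_i|^2\big]\Big\},
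\]
so $\E\cE\le\prod_ip_i$. Apply \eqref{eq:dv} with $\rho=\cN_{(1+\alpha)\hat M+\mu I}$, and put $\bar s_i=(1+\alpha)s_i+\delta_i$. By \eqref{eq:klc},
\begin{align*}
\log\cE&\ge\sum_i\E_\zeta\log(A_i+\bar s_i\zeta)-(1+\alpha)\big[\Tr(\hat M\Sigma)+\Tr\hat M/\mu\big]-\alpha\mu\Tr\Sigma\\
&\ge\sum_i\E_\zeta\log(A_i+\bar s_i\zeta)-\Lambda\Tr\hat M-\kappa .
\end{align*}
It is now enough to check that $\E_\zeta\log(A+\bar s\zeta)\ge\E_\zeta\log(\psi+s\zeta)$, where we have dropped the index $i$. As $\log x-\log x'\ge(x-x')/x$, the difference is at least
\[
\E_\zeta\frac{(\alpha s+\delta)\zeta-(1-\alpha)\delta}{A+\bar s\zeta}
=\frac1A\Big[(\alpha s+\delta)\,\Phi'(\bar s/A)-(1-\alpha)\delta\,\omega(\bar s/A)\Big].
\]
By \eqref{eq:phi}, $\omega(\bar s/A)\le(1+8\bar s)\Phi'(\bar s/A)$. The bracket is therefore nonnegative, because
\[
(1-\alpha)\delta(1+8\bar s)\le(1-\alpha)(\delta+\alpha\bar s)=(1-\alpha^2)(\alpha s+\delta).
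\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{th:gen}}\label{sec:pgen}

\begin{lemma}\label{le:loc}
Let $0<\tau<1$ and $A>0$. There are a function $\bar f\in\cF$, a function $W$ with $0\le W\le H^2/4$, and probability distributions $\pi$ and $(\rho_a)_{a\in\cA}$ on $\Flin$, none depending on the sample, with the following properties.
\begin{itemize}
\item[(a)] They are carried by the functions $g=f-(1-\tau)f^*-\tau\bar f$ with $f\in\cF$. In particular $|g|\le H$.
\item[(b)] Under $\rho_a$, the value $g(x)$ has mean $(1-\tau)a(x)$ and variance $\tau^2W(x)$.
\item[(c)] $\displaystyle\cK(\rho_a,\pi)+\frac A2\int\|g\|^2\rho_a(dg)\le d\log(\tau^{-1})+\frac A2\,\frac{1-\tau}{1+\tau}\,\|a\|^2 .$
\end{itemize}
\end{lemma}

\begin{proof}
Identify functions with their coefficients, so that $\cA$ is a compact convex subset of $\R^d$ containing $0$. Equip its linear span, of dimension $d'\le d$, with Lebesgue measure. Put
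\[
\beta=\frac{A\tau^2}{1-\tau^2},\qquad Z(c)=\int_{\cA}e^{-\beta\|a'-c\|^2/2}\,da' .
\]
Let $\bar a$ maximize $Z$ on $\cA$. Let $\nu$ be the law on $\cA$ with density $e^{-\beta\|a'-\bar a\|^2/2}/Z(\bar a)$, and let $a_\nu\in\cA$ be its mean. The derivative of $\log Z$ at $\bar a$ in the direction $a_\nu-\bar a$ is $\beta\|a_\nu-\bar a\|^2$. It cannot be positive, so $\|a_\nu-\bar a\|=0$. Replacing $\bar a$ by $a_\nu$ changes neither $Z(\bar a)$ nor $\nu$. We may thus assume that $\bar a$ is the mean of $\nu$.

Let $\bar f=f^*+\bar a$, and let $W(x)$ be the variance of $a'(x)$ under $\nu$. As $a'(x)$ ranges in an interval of length at most $H$, we have $W\le H^2/4$. Let $\pi$ have density $e^{-\beta\|g\|^2/2}/Z(\tau\bar a)$ on $\cA-\tau\bar a$. Let $\rho_a$ be the law of
\[
g=(1-\tau)a+\tau(a'-\bar a),\qquad a'\sim\nu .
\]
By convexity $g\in\cA-\tau\bar a$, which gives (a). Property (b) is immediate.

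The density of $\rho_a$ at $g$ is $\tau^{-d'}$ times that of $\nu$ at $a'$. Also $Z(\tau\bar a)\le Z(\bar a)$, since $\tau\bar a\in\cA$. The left side of (c) is therefore at most
\[
d\log(\tau^{-1})-\frac\beta2\,\E W+\frac{\beta+A}2\Big[(1-\tau)^2\|a\|^2+\tau^2\,\E W\Big].
\]
Since $\beta+A=A/(1-\tau^2)=\beta/\tau^2$, the terms in $\E W$ cancel and (c) follows.
\end{proof}

Put $\lambda=(1+\tau)/V$ and $\bar\tau=1-\tau$, and apply the lemma with $A=nV\lambda^2$. For $g$ as in (a), we have $|\lambda g|\le B$ by \eqref{eq:adm}. Define
\[
U_g=-\lambda\Big(f^*g+\frac{g^2-\tau^2W}{\bar\tau}\Big),\qquad
y_g=U_g+\frac{\Lambda\lambda^2g^2}6,\qquad
\Psi(g)=n\,\E\big(p_{\lambda g}\,e^{y_g}-1\big).
\]
We first use Condition G, then the independence of the $X_i$, and then $x^n\le e^{n(x-1)}$ for $x\ge0$. This shows that
\[
\cE=\int\exp\Big\{\sum_i\big[\lambda\tY_i\,g(X_i)+U_g(X_i)\big]-\Psi(g)\Big\}\,\pi(dg)
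\qquad\text{satisfies}\qquad\E\cE\le e^\kappa .
\]
By (b), $\int U_g\,\rho_a(dg)=-\lambda\bar\tau(f^*a+a^2)$.

Next we bound $\Psi$. Write
\[
y_g=-\lambda g\Big(f^*+\vartheta\,\frac g{\bar\tau}\Big)+\frac{\lambda\tau^2W}{\bar\tau},\qquad\vartheta=1-\frac{\Lambda\lambda\bar\tau}6 .
\]
Here $\vartheta\in[0,1]$, because $\lambda\bar\tau\le1/V$ and $V\ge\Lambda/3$. Both $f^*$ and $f^*+g/\bar\tau=(f-\tau\bar f)/\bar\tau$ are bounded by $(1+\tau)H/(2\bar\tau)$, and so is any convex combination of them. Hence
\[
|y_g|\le\frac{\lambda H}{2\bar\tau}\Big[(1+\tau)|g|+\tau\cdot\tau\sqrt W\Big].
\]
We have $\tau\sqrt W\le H$, and $\tau^2W\le\int g^2\rho_a(dg)$ by (b). Thus, at every point of $\mathcal X$,
\[
|y_g|\le\lambda HD\le BD,\qquad\int y_g^2\,\rho_a(dg)\le\lambda^2D^2\int g^2\,\rho_a(dg).
\]
Now use $e^y\le1+y+\frac12y^2e^{|y|}$, $p_{\lambda g}\le e^B$ and $|p_{\lambda g}-1|\le\lambda|g|(1+B/3)$. They give
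\[
p_{\lambda g}e^{y_g}-1\le\lambda\freg g+U_g+\frac{2+\Lambda}6\lambda^2g^2+\lambda\Big(1+\frac B3\Big)|g\,y_g|+\frac12e^{B(1+D)}y_g^2 .
\]
Integrating with respect to $\rho_a$, and using the Cauchy--Schwarz inequality and \eqref{eq:adm}, we get
\[
\int\Psi\,d\rho_a\le-n\lambda\bar\tau\Big\{\E[(f^*-\freg)a]+\|a\|^2\Big\}+\frac A2\int\|g\|^2\rho_a(dg).
\]

Finally $A(1-\tau)/(1+\tau)=n\lambda\bar\tau$. So \eqref{eq:dv}, property (c) and \eqref{eq:excess} give, for all $a\in\cA$ at once,
\[
\log\cE\ge\lambda\bar\tau\sum_i\big[\tY_i-f^*(X_i)-a(X_i)\big]a(X_i)+\frac{n\lambda\bar\tau}2\,\bR(f^*+a)-d\log(\tau^{-1}).
\]
For $a=\hf-f^*$ the sum is nonnegative by \eqref{eq:opt}. Since $\lambda\bar\tau=(1-\tau^2)/V$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pmain}

In our normalization, $S=1+4H/3$, $\Lambda=(1+\eta)S$, $V=S^2+\eta S/3$ and $\xi_i=Y_i$. Put $B=5H/(4S^2)$. Then $B\le(S-1)/S$, so $p_b\ge1-B\ge1/S$ whenever $\|b\|_\infty\le B$. Lemma~\ref{le:w}(i) with $p=1/S$, together with $\hat J\ge0$, gives Condition G$(\kappa,\Lambda,B)$ with $\kappa=d\log(1+1/\eta)$.

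Let us check \eqref{eq:adm} for $\tau\le1/4$. The first inequality holds since $V\ge S^2$. We have $D\le H$, and $B\le1/4$ because $S^2\ge16H/3$. The function $H\mapsto H(1+H)/S^2$ is increasing and $H\le2$, so $B(1+H)\le135/242<\log(16/9)$. The right side of the second inequality is therefore at most
\[
1+\frac49H+\frac{\eta S}3+\frac{13}6H+\frac{16}9H^2\le1+\frac83H+\frac{16}9H^2+\frac{\eta S}3=V .
\]
Theorem~\ref{th:gen} gives \eqref{eq:mgf}. By Markov's inequality, with probability at least $1-\eps$,
\[
n\bR(\hf)\le\frac{2V}{1-\tau^2}\Big[d\log\frac{1+\eta}{\eta\tau}+\logeps\Big].
\]

Return to the original units, in which $V\le(1+\eta/3)(\sigma+2H)^2$. For \eqref{eq:sharpdev}, take $\tau=\sqrt\eta/4$. Then $(1+\eta/3)/(1-\tau^2)\le1+\eta/2$ and $(1+\eta)/(\eta\tau)\le(4/\eta)^{3/2}$. For \eqref{eq:simple}, take $\eta=1$ and $\tau=1/4$, so that the bound is $\frac{32}{15}V[d\log8+\logeps]$. Then use $V\le\frac43(\sigma+2H)^2$ for the first term. For the second, $S\le11m/3$ gives $V\le\frac{44}3m^2=\frac{11}3(2\sigma+H)^2$. \qed

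\subsection{Proof of Theorem~\ref{th:dim}}\label{sec:pdim}

Let $0<\delta\le1/16$, and put
\[
L=\delta^{-2},\qquad\Lambda=25600\,\delta^{-4},\qquad\lambda=\frac{\delta}{20\Lambda},\qquad\ell=\log(3\eps^{-1}).
\]
We use three events, each of probability at least $1-e^{-\ell}$.

\paragraph{The weights are close to one.}
Apply Lemma~\ref{le:w}(ii) with $v=0$, $p=1$ and $\mu=4/\Lambda$. By Markov's inequality, on the first event
\begin{equation}\label{eq:ev1}
\hat J\le128\,Ld/\Lambda^2+\ell .
\end{equation}

\paragraph{The term containing the outputs.}
Let $\beta_i=\E(Y_i-\xi_i\,|\,X_1,\dots,X_n)$ be the bias due to clipping. From $(|y|-T)_+\le y^2/(4T)$ we get $\beta_i^2\le h_i/(16L)\le1$. Put $Y_i^\circ=\xi_i+\beta_i$. Given the inputs, these variables are independent with means $\freg(X_i)$. Their second moments are at most $1$, because clipping does not increase the variance. With $P(t)=1+t+t^2/2$, it follows that for each $b\in\Flin$
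\begin{equation}\label{eq:cg}
\E\prod_iP\big[Y_i^\circ b(X_i)\big]\le\exp\Big\{n\,\E(\freg b)+\frac n2\|b\|^2\Big\}.
\end{equation}

We need two elementary facts. First, $P(t)=\frac12|1+t+\mathrm i|^2\ge\frac12$, where $\mathrm i^2=-1$. Taking imaginary parts,
\[
P(y+z)P(y-z)=\tfrac14\big|(1+y+\mathrm i)^2-z^2\big|^2\ge(1+y)^2 .
\]
So $\E\log P(y+Z)\ge\log\max(1+y,\frac12)$ for any centered Gaussian variable $Z$. Second, for $y\in\R$ and $w\in[0,1]$,
\[
\log\max(1+y,\tfrac12)\ge wy-5(1-w)^2-5w^2y^2 .
\]
Indeed, if $w\le\frac12$, the right side is at most $\frac1{20}-\frac54<-\log2$. If $w>\frac12$, the left side is at least $y-y^2\ge wy-(1-w)^2-\frac54y^2$, which suffices.

We now use Gaussian perturbations as in \cite{CG}. Take an orthonormal basis of $\Flin$ viewed as a subspace of $L^2$. Almost surely, every $a\in\Flin$ agrees at the sample points with its expansion in this basis. In these coordinates, let the prior be $N(0,\frac\lambda nI)$ and the posterior $N(\lambda a,\frac\lambda nI)$. Their divergence is $n\lambda\|a\|^2/2$. Combine \eqref{eq:cg}, Markov's inequality, \eqref{eq:dv} and the two facts, and divide by $\lambda$. On the second event, for all $a\in\Flin$,
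\[
\sum_iw_iY_i^\circ a(X_i)\le n\,\E(\freg a)+\frac{1+\lambda}2n\|a\|^2+\frac d2+\frac{\ell+5\sum_i(1-w_i)^2}\lambda+5\lambda\sum_i\big[w_iY_i^\circ a(X_i)\big]^2 .
\]
By \eqref{eq:wprop}, the last term is at most $10\lambda(\Lambda+1)|a|_n^2\le\delta|a|_n^2$. By \eqref{eq:wprop} and \eqref{eq:ev1}, the term before it is at most $\delta d+220\Lambda\ell/\delta$. Moreover $\tY_i=w_iY_i^\circ-w_i\beta_i$ and $\sum_i|\beta_ia(X_i)|\le\delta|a|_n^2+\delta d$. Hence
\begin{equation}\label{eq:ev2}
\sum_i\tY_ia(X_i)\le n\,\E(\freg a)+\Big(\frac12+\delta\Big)n\|a\|^2+2\delta|a|_n^2+\Big(\frac12+2\delta\Big)d+\frac{220\Lambda\ell}\delta .
\end{equation}

\paragraph{The bounded terms.}
Put $T_a=f^*a+(1-2\delta)a^2$ and $\alpha=\delta/(12H^2)$. Apply Lemma~\ref{le:loc} with $\tau=1/2$ and $A=72n\alpha^2H^2$, and let
\[
y_g=-\alpha\big[2f^*g+(1-2\delta)(4g^2-W)\big].
\]
Then $\int y_g\,\rho_a(dg)=-\alpha T_a$ and $|y_g|\le\alpha H(5|g|+\sqrt W/2)\le1$. As $W/4\le\int g^2\rho_a(dg)$, we get $\int y_g^2\,\rho_a(dg)\le36\alpha^2H^2\int g^2\rho_a(dg)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
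\[
\E\int\exp\Big\{\sum_iy_g(X_i)-n\,\E(y_g+y_g^2)\Big\}\,\pi(dg)\le1 .
\]
Use Markov's inequality, \eqref{eq:dv} and property (c), and divide by $\alpha$. On the third event, for all $a\in\cA$,
\begin{equation}\label{eq:ev3}
\sum_iT_a(X_i)\ge n\,\E T_a-\delta n\|a\|^2-12H^2(d+\ell)/\delta .
\end{equation}

\paragraph{Conclusion.}
Take $a=\hf-f^*$. By \eqref{eq:opt}, $\sum_iT_a(X_i)\le\sum_i\tY_ia(X_i)-2\delta|a|_n^2$. With \eqref{eq:ev2} and \eqref{eq:ev3}, this gives
\[
n\,\E[(f^*-\freg)a]+\Big(\frac12-4\delta\Big)n\|a\|^2\le\Big(\frac12+2\delta\Big)d+\frac{220\Lambda\ell+12H^2(d+\ell)}\delta,
\]
where the expectation is over $X$ only. By \eqref{eq:excess}, the left side is at least $(\frac12-4\delta)n\bR(\hf)$. In the original units,
\[
n\bR(\hf)\le\frac{(1+4\delta)m^2d+[440\Lambda m^2\ell+24H^2(d+\ell)]/\delta}{1-8\delta}.
\]
Use $m^2\le(1+\delta)\sigma^2+(1+\delta^{-1})H^2/4$ and choose $\delta$ small in terms of $\gamma$. \qed

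\subsection{Proof of Theorem~\ref{th:chi}}\label{sec:pchi}

Let $0<\delta\le1/4$, $L=\delta^3/8$ and $\Lambda=1+3\delta$. In our normalization, $\E(|Y|^q|X)\le c_q^q$ and $H\le c$. The clipping bias $\beta_i=\E(Y_i-\xi_i|X_1,\dots,X_n)$ satisfies $|\beta_i|\le1$ and $\beta_i^2\le c_q^{2q}(h_i/L)^{q-1}$. Since $q>2$, there is $h_*\in(0,1]$, depending only on $(\delta,q,c_q)$, such that $\beta_i^2\le\delta^2h_i/6$ whenever $h_i\le h_*$. Put $B=2H$, and take $c$ so small that $B\le\delta h_*/2$.

Let $b\in\Flin$ with $\|b\|_\infty\le B$, and put $b_i=b(X_i)$. Lemma~\ref{le:w}(ii) applies with $p=1/(1+\delta)\le1-B$ and $\mu=1/\delta$. Indeed $8\mu L=\delta^2$ and $(1+\delta^2)(1+2\delta)\le\Lambda$. It gives $\kappa\le2\delta d$. Since $p_b\ge1/2$, its factors satisfy
\[
p_i=p_b(X_i)-\beta_ib_i\le p_b(X_i)\,e^{2|\beta_ib_i|}.
\]
If $h_i\le h_*$, then $2|\beta_ib_i|\le\delta b_i^2/6+6\beta_i^2/\delta\le\delta b_i^2/6+\delta h_i$. There are at most $d/h_*$ other indices, and each has $2|\beta_ib_i|\le2B\le\delta h_*$. So $\sum_i2|\beta_ib_i|\le\delta|b|_n^2/6+2\delta d$, and Condition G$(4\delta d,\,1+4\delta,\,B)$ holds.

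If $1-\tau^2\ge\sqrt\delta$, then $D\le3H/\sqrt\delta$. For $c$ small enough, \eqref{eq:adm} thus holds with $V=1+2\delta$ for all such $\tau$. Theorem~\ref{th:gen} gives, for each of them, with probability at least $1-\eps$,
\[
n\bR(\hf)\le(1+2\delta)\Big\{\frac{2[d\log(\tau^{-1})+\logeps]}{1-\tau^2}+8\sqrt\delta\,d\Big\}.
\]
Take the $\tau$ that attains $t_d(\eps)$ if it is allowed, and take $1-\tau^2=\sqrt\delta$ otherwise. In the second case the term in $\logeps$ decreases, while the coefficient of $d$ goes from at least $1$ to at most $1+\sqrt\delta$. As $t_d(\eps)\ge d$, we obtain in the original units
\[
n\bR(\hf)\le(1+2\delta)(1+9\sqrt\delta)(1+c/2)^2\,\sigma^2\,t_d(\eps).
\]
It remains to choose $\delta$, and then $c$, small enough. \qed

\subsection{Proof of Theorem~\ref{th:free}}\label{sec:pfree}

Put $\ell=\log(2\eps^{-1})$. Let $w$ be the weights of Theorem~\ref{th:main} for $\eta=1$, so that $\Lambda=2S$. They serve only for comparison. By Lemma~\ref{le:w}(i) with $v=0$, the event $\Omega=\{\hat J\le d\log2+\ell\}$ has probability at least $1-\eps/2$.

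On $\Omega$, \eqref{eq:wprop} shows that $w$ is feasible for the program defining $w'$, with value at most $\Lambda$. So the value of $w'$ is at most $\Lambda$ too. Write $w_i'-w_i=(1-w_i)w_i'-(1-w_i')w_i$ and apply the Cauchy--Schwarz inequality to each part. On $\Omega$, for all $b\in\Flin$,
\[
\sum_i(w_i'-w_i)Y_ib(X_i)\le2\sqrt{k\Lambda}\,|b|_n\le6k+\frac\Lambda6|b|_n^2 .
\]
Define $\tY_i=w_i'Y_i$ on $\Omega$ and $\tY_i=w_iY_i$ elsewhere. These outputs satisfy Condition G$(d\log2+6k,\,4S,\,B)$, with $B$ as in Section~\ref{sec:pmain}. The computation made there, for $\eta=3$, shows that \eqref{eq:adm} holds with $\tau=1/4$ and $V=S^2+S\le2S^2$. With probability at least $1-\eps/2$, the corresponding least squares estimator thus has excess risk at most
\[
\frac{64S^2}{15\,n}\big(d\log8+6k+\ell\big)\le\frac{61S^2(d+\ell)}n .
\]
On $\Omega$ this estimator is $\hf'$. \qed

\appendix

\section{The chi-square quantile cannot be improved}\label{sec:lb}

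\begin{prop}\label{pr:lb}
Fix $d$, $\sigma$ and $H$. Let $X$ be uniform on $\{1,\dots,d\}$, let $\varphi_j$ be the indicator of $j$, and let $\Theta=[-H/2,H/2]^d$. Under $\PP_\theta$, let $Y=\theta_X+\sigma N$, where $N$ is standard Gaussian and independent of $X$. Then \eqref{eq:H} and \eqref{eq:sigma} hold, and for every sequence of estimators and every $t>0$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\PP_\theta\big[n\bR(\hf)>\sigma^2t\big]\ge\PP(\chi^2_d>t).
\]
\end{prop}

\begin{proof}
With $\hat\theta_j=\hf(j)$, we have $\bR(\hf)=|\hat\theta-\theta|^2/d$. The model is differentiable in quadratic mean at $0$, with Fisher information $I/(d\sigma^2)$. We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}. For a bowl-shaped loss applied to $\sqrt n(\hat\theta-\theta)$, it bounds the limiting local maximal risk from below by the mean loss of a centered Gaussian vector whose covariance is the inverse Fisher information. Take as loss the indicator of $\{z:|z|^2>d\sigma^2t\}$.
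\end{proof}

\paragraph{Comparison of $t_d(\eps)$ and $\chi^2_d(\eps)$.}
The number $t=t_d(\eps)$ is the solution above $d$ of $I(t)=\logeps$, where $I(y)=\frac12[y-d-d\log(y/d)]$. Chernoff's bound gives $\chi^2_d(\eps)\le t$. Let $d+\logeps\to\infty$ with $\eps\le1/2$, so that $t\to\infty$. Fix $\gamma\in(0,1)$ and put $t'=(1-\gamma)t$.

If $t'\le d$, then $\chi^2_d(\eps)\ge t'-1$, because the median of $\chi^2_d$ exceeds $d-1$. Suppose that $t'>d$. By Stirling's formula, the density of $\chi^2_d$ at $y$ is at least a numerical constant times $y^{-1}e^{-I(y)}$. On $[d,\infty)$ we have $0\le I'\le1/2$, and $I(t)-I(t')\ge\gamma^2t/4$. Integrating over $[t',t'+1]$, we find that $\PP(\chi^2_d>t')$ is at least a numerical constant times $\eps\,e^{\gamma^2t/4}/t$. This exceeds $\eps$ for large $t$. Hence $\chi^2_d(\eps)/t_d(\eps)\to1$.

\paragraph{A term in $H^2$ is necessary.}
Let $d=1$ and $\Theta=[-H/2,H/2]$, and let $\varphi_1$ be the indicator of a point of probability $p$. Consider the two noiseless outputs $Y=\pm\frac H2\varphi_1(X)$. When this point is not observed, the sample does not reveal the sign. So for one of the signs, $\bR(\hf)\ge pH^2/4$ with probability at least $(1-p)^n/2$. Taking $p$ proportional to $1/n$ shows that a bound $c/n$, valid for all $n$ with probability $1-\eps$, requires $c\ge\frac14H^2\log[1/(2\eps)]$.

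\end{document}
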